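# Instance-Optimal Pure Exploration with an Approximation Oracle: The Ratio Is Squared

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial pure exploration when the offline problem can only be approximated within a factor $\alpha$. We ask which ratio a polynomial-time learner can guarantee if, on every instance, it must be about as sample-efficient as the best computationally unbounded learner with ratio $\beta$. The threshold is $\alpha^2\beta$. We first prove an instance-wise information-theoretic lower bound for approximate maximization over an arbitrary family. We then turn any $\alpha$-approximation algorithm into a learner with ratio $(1+\eta)\alpha^2\beta$ whose leading term matches this bound up to a factor depending only on $\eta$. Below $\alpha^2\beta$, a nearly linear factor in the number of arms is lost. This holds unconditionally for black-box oracles, and for an explicit problem unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Minimization has the same threshold, after adding one unavoidable term for evaluating the output.

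## 1 Introduction

Given $m$ base arms with unknown means $w\in[0,1]^m$ and a family $\mathcal X\subseteq\{0,1\}^m$ of solutions, *Pure Exploration of Combinatorial Multi-Armed Bandits* (PE-CMAB) [2] asks for a solution attaining

$$\mathrm{OPT}(w)=\max_{z\in\mathcal X}\langle w,z\rangle, \tag{1}$$

or the corresponding minimum, from as few noisy samples as possible.

The instance-dependent theory of PE-CMAB assumes that (1) can be solved exactly once $w$ is known. This excludes packing, covering, constraint satisfaction and clustering. Kuroki, Miyauchi, Bonchi and Chen [1] gave the first polynomial-time algorithms for an NP-hard case, correlation clustering. They exploit a special feature of the offline algorithm KwikCluster: it only compares each mean with $1/2$. They leave information-theoretic lower bounds for NP-hard problems open.

Their work raises a general question. *Given an arbitrary $\alpha$-approximation algorithm, what ratio can we reach efficiently while spending only the samples that the instance requires?*

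In regret minimization, an approximation oracle keeps its ratio $\alpha$ [11, 12]. Uniform sampling also gets arbitrarily close to $\alpha$, but it can waste almost all its samples. We show that instance-optimal exploration pays the ratio twice: once to find a good solution, and once to establish that nothing much better lies among the arms it has barely sampled.

### 1.1 Our contributions

Let $S_\beta(w)$ be the least expected number of samples used on $w$ by any correct learner with ratio $\beta$, regardless of computation.

- We bound $S_\beta(w)$ from below by the price of the cheapest *certificate*, for every maximization problem (Theorem 1). The bound is non-asymptotic, and at high confidence it is tight up to constants and an arbitrarily small slack in the ratio.
- We design CERT-FC, which reaches ratio $(1+\eta)\alpha^2\beta$ in polynomial time with $O_\eta(S_\beta(w))$ samples plus a lower-order term (Theorem 2, Corollary 1). CERT-MIN does the same for minimization, with an extra evaluation term (Theorem 3).
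- We prove that $\alpha^2\beta$ is the exact threshold for black-box oracles and that the extra term is necessary (Theorem 4). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio is also squared for the problems below, whatever algorithm is used (Theorem 5).

| Problem | Offline threshold | Threshold for competing with $S_\beta$ |
|---|---|---|
| Best-formula Max-E3SAT | $8/7$ | $(8/7)^2\beta$, for every $\beta\ge1$ |
| $p$-set packing | $\Theta(p)$ | $\Theta(p^2)$, for $\beta=2$ |
| Set cover on a universe $U$ | $\Theta(\log \lvert U\rvert)$ | $\Theta(\log^2 \lvert U\rvert)$, for $\beta=2$ |

Our oracle must accept all nonnegative weights. KwikCluster does not, so these results complement those of [1] and do not contain them.

### 1.2 Related work

**Combinatorial pure exploration.** Chen et al. [3] gave an instance-wise lower bound for exact identification and nearly matched it. The efficient algorithms in [3–6] all rely on exact optimization. For problems with several correct answers, Degenne and Koolen [7] and Poiani et al. [8] determined the sample complexity as $\delta\to0$ through a max–min game over the answers. They do not provide efficient algorithms for implicitly given families. We borrow the explore-then-verify structure from Karnin [9] and from [3].

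**Learning with approximation oracles.** Carr and Vempala [13] used approximation algorithms to write scaled fractional points as mixtures of solutions. The idea was brought to online learning in [12, 14], and the inner loop of our Lemma 6 is of this type.

**Other query models.** In explorable uncertainty, a query reveals a weight exactly. For knapsack in that model, Schlöter [15] showed that checking a certificate is NP-hard, and compared approximate solutions with optimal query sets. Our comparison of two ratios is similar in spirit. Our hardness proof ends with Selman's selectivity argument [16].

## 2 Problem statements

Let $E=[m]$, and identify sets with indicator vectors. Every solution has at most $d\le m$ arms, and $d$ is known. Pulling arm $e$ returns an independent $\mathrm{Bern}(w_e)$ sample. For any $c\in\mathbb R_+^m$, an *$\alpha$-oracle* returns a solution $\mathcal O(c)$ whose value is within a factor $\alpha\ge1$ of $\mathrm{OPT}(c)$.

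The guarantees of [1] hold in expectation over random pivots. We likewise let the learner output a *lottery*, that is, a distribution over solutions, identified with its mean $y\in\mathrm{conv}\,\mathcal X$. Fix $\epsilon\in(0,m]$ and $\delta\in(0,1/\mathrm e]$.

**Problem 1 (Maximization setting).** Find a lottery $y$ with $\mathrm{OPT}(w)\le\gamma(\langle w,y\rangle+\epsilon)$.

**Problem 2 (Minimization setting).** With $\mathrm{OPT}$ denoting the minimum, find a lottery $y$ with $\langle w,y\rangle\le\gamma(\mathrm{OPT}(w)+\epsilon)$.

Such a lottery is *$\gamma$-approximate* for $w$. A learner is *$\gamma$-correct* if, for every $w$, it stops almost surely and returns one with probability at least $1-\delta$. Writing $\tau$ for the number of pulls, we define

$$S_\beta(w)=\inf\{\mathbb E_w[\tau]:\text{the learner is $\beta$-correct for }\mathcal X\}.$$

The learners in this infimum know $\mathcal X$, have unlimited computation, and may be tailored to $w$. A learner is *efficient* if its expected number of oracle calls and arithmetic operations is polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$.

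Throughout, $\eta\in(0,1]$, $\ell=\log(1/\delta)$ and $\Lambda_0=\log(10m^2\ell/\epsilon)$. The coordinatewise product is written $\circ$.

## 3 Maximization setting

Let $\phi(r,n)=n\log(1+r/n)$, with $\phi(r,0)=0$, applied coordinatewise to vectors. This function is concave, homogeneous and nondecreasing in both arguments, and $\phi(r,n)\le r$.

A *$\beta$-certificate* for $w$ consists of vectors $q,h,g,r,n\in\mathbb R_+^m$ and a level $\theta\ge\epsilon$ such that

- (C1) $q_e+h_e+g_e\ge1/\beta$ for every $e$;
- (C2) $r+h\le y$ for some lottery $y$;
- (C3) $\mathrm{OPT}(w\circ q+g)\le\theta$;
- (C4) $\langle w,\phi(r,n)\rangle+\epsilon\ge\theta$.

Its *price* is $(\|q\|_1+\|n\|_1)/\theta$, and $H_\beta(w)$ is the infimum of the prices.

Condition (C1) splits what an arm could contribute to a rival solution into three parts. The part $q_e$ is measured, $h_e$ is hedged by including the arm in our own lottery, and $g_e$ is charged at the worst-case mean $1$. The vector $r$ is the part of the lottery whose value we measure, with sampling effort $n$. Together the conditions give $\mathrm{OPT}(w)/\beta\le\theta+\langle w,h\rangle\le\langle w,y\rangle+\epsilon$.

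For an optimal solution $z^*$, the choice $q=\mathbf 1$, $h=g=0$, $r=z^*$, $n=(d/\epsilon)z^*$ and $\theta=\max\{\mathrm{OPT}(w),\epsilon\}$ is a certificate, because $\phi(1,n)\ge n/(n+1)$. Hence $H_\beta(w)\le m/\epsilon+d^2/\epsilon^2$.

**Algorithm details.** CERT-FC guesses the price $B$ by doubling. For each guess it estimates the means roughly, searches for a certificate, and tests it on fresh samples.

**Algorithm 1 (CERT-FC).** Set $\kappa=\eta/100$.

*Ranks.* Start with $W=E$. While $z=\mathcal O(\mathbf 1_W)$ meets $W$, set $d_e=|z\cap W|$ for each $e\in z\cap W$, and remove these arms from $W$. Any remaining arms lie in no solution and are ignored.

For $j=1,2,\dots$, put $B=2^j/\ell$, $\Lambda=j+\Lambda_0$ and $L=\kappa^{-2}(\ell+d\Lambda^2)$, and run three steps.

*Step 1 (pilot).* Let $\theta_-$ be the least $\theta\ge\epsilon$ satisfying
$$\sum_e\min\{B,\alpha d_e/\theta\}\le4\alpha\beta(m+2dB). \tag{2}$$
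Put $\zeta_e=\kappa/(\Lambda\min\{B,\alpha d_e/\theta_-\})$. Pull arm $e$ exactly $\lceil\Lambda/(\kappa\zeta_e)\rceil$ times, obtaining an empirical mean $\hat w_e$. Set
$$w_e^+=\min\Big\{1,\frac{\hat w_e+\zeta_e}{1-\kappa}\Big\},\qquad w_e^-=\frac{(\hat w_e-\zeta_e)_+}{1+\kappa}.$$

*Step 2 (design).* Let $\mathcal K$ be the polytope of points $(q,h,g,r,n,\theta)$ with $q,h,g,r\in[0,1]^m$ that satisfy (C1) and
$$\epsilon\le\theta\le2m,\qquad n_e\ge B\theta/m\ \ \forall e,\qquad\|q\|_1+\|n\|_1\le2B\theta. \tag{3}$$
Use Lemma 6 to search for a point of $\mathcal K$ and a lottery $y$ with

- (D1) $\|(r+h-\alpha y)_+\|_1\le\kappa\epsilon$;
- (D2) $\mathrm{OPT}(w^+\circ q+g)\le(1+10\kappa)\alpha\theta$;
- (D3) $\langle w^-,\phi(r,n)\rangle+\epsilon\ge(1-10\kappa)\theta$.

If the search fails, go to the next phase.

*Step 3 (verification).* Pull arm $e$ a $\mathrm{Poisson}(Lq_e/\theta)$ number of times, and let $A_e$ count the ones. Pull it a further $\mathrm{Poisson}(Ln_e/\theta)$ times, and let $A'_e$ count the ones. Put $\lambda_e=\log(1+r_e/n_e)$. Return $y$ if

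- (T1) $A_e\le(1+\kappa)Lq_ew_e^+/\theta+\kappa L/d$ for every $e$, and
- (T2) $\sum_e\lambda_eA'_e\ge(1-\kappa)L\langle w^-,\phi(r,n)\rangle/\theta-\kappa L$.

**Analysis.** Every learner must pay for a certificate, and CERT-FC pays little more.

**Theorem 1.** *For every $\mathcal X$, $w$, $\beta\ge1$ and $\delta\le(\eta/54)^2$,*
$$S_\beta(w)\ge\frac1{12}\Big(\frac\eta{18}\Big)^4H_{(1+\eta)\beta}(w)\log\frac1\delta .$$

**Theorem 2.** *With any $\alpha$-oracle, CERT-FC is $(1+\eta)\alpha^2\beta$-correct, and*
$$\mathbb E_w[\tau]=O\Big(\eta^{-2}H_\beta(w)\log\frac1\delta+\eta^{-2}\alpha\beta\,\big(dH_\beta(w)+m\big)\Lambda_0^3\Big).$$
*It is efficient, with polynomial dependence on $\alpha$, $\beta$ and $1/\eta$.*

Run CERT-FC with $(1+\eta/3)\beta$ and $\eta/3$ in place of $\beta$ and $\eta$, and apply Theorem 1 with $\eta/3$. This gives our main upper bound.

**Corollary 1.** *For $\delta\le(\eta/162)^2$, there is an efficient $(1+\eta)\alpha^2\beta$-correct learner that satisfies, on every instance,*
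$$\mathbb E_w[\tau]=O(\eta^{-6})\cdot\Big[S_\beta(w)+\alpha\beta\Big(\frac{d\,S_\beta(w)}{\log(1/\delta)}+m\Big)\Lambda_0^3\Big].$$

*Proof sketch.* For Theorem 1, we average a learner's possible outputs into one lottery, which removes the difficulty of having many correct answers. This lottery is nearly correct throughout a Kullback–Leibler ball. Convexity turns that into an inequality that separates over the arms, from which we read off a certificate.

For Theorem 2, the oracle separates (C2) and (C3), losing a factor $\alpha$ in each. The ranks make the pilot accurate on every solution without sampling every arm heavily. Verification makes no oracle call, which avoids a third factor $\alpha$. The complete proofs are in Appendices B and C. ∎

**Comparison with existing PE-CMAB methods.** For exact identification with Gaussian arms, Chen et al. [3] obtain $O(\mathsf{Low}\cdot\ell)+\tilde O(\mathsf{Low}\cdot\log|\mathcal X|)$, where $\mathsf{Low}\cdot\ell$ is the order of their lower bound. They show that a second term of this kind is unavoidable. Theorem 2 has the same form, with $d$ in place of $\log|\mathcal X|$ and an additive $\tilde O(m)$, but it needs no exact solver. Its leading constant is independent of $\alpha$ and $\beta$.

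**Statistical efficiency.** With exhaustive search as the oracle, Theorem 2 shows that Theorem 1 is tight at high confidence, up to constants and the slack in the ratio. Corollary 1 also covers every problem with a polynomial-time approximation scheme, such as knapsack. There it gives ratio $1+\eta$ with leading term $O_\eta(S_1(w))$.

**Remark.** Lotteries are necessary. Let $\mathcal X=2^E$, so that $S_1=0$, and let the $2$-oracle return the heavier half of the arms. A learner using only this oracle cannot distinguish $\mathcal X$ from the family of $m/2$-subsets, so any single solution it outputs misses half the arms. For $w=0$ and $\epsilon<1/(2\gamma)$, Lemma 8 with the alternatives $\frac12\mathbf 1_{\{e\}}$ then forces $\Omega(m\ell)$ pulls.

## 4 Minimization setting

A minimizing learner must also check that the arms in its own output are cheap.

**Algorithm.** CERT-MIN uses the phases of Algorithm 1 with $\kappa=\eta/(100\alpha)$ and no ranks. The steps change as follows.

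1. The pilot uses $\zeta_e=\kappa\epsilon/d$. Then set $x=\mathcal O(w^+)$, $q=x/(\alpha\beta)$ and $r=\mathbf 1$.
2. The design step searches the polytope of pairs $(n,\theta)$ satisfying (3) and $\langle w^+,q\rangle\le(1+9\kappa)\theta$ for a point with
$$\alpha\big(\mathrm{OPT}(w^-\circ\phi(\mathbf 1,n))+\epsilon\big)\ge(1-10\kappa)\theta. \tag{4}$$
3. Verification returns $x$ if (T1) holds and, for every $e$,
$$\lambda_eA'_e\ge(1-\kappa)Lw_e^-\phi(1,n_e)/\theta-\kappa L/d. \tag{5}$$

**Analysis.** The output is now a single solution. The proof of the following theorem is in Appendix D.

**Theorem 3.** *Let $\delta\le\mathrm e^{-3}$. With any $\alpha$-oracle, CERT-MIN is efficient and $(1+\eta)\alpha^2\beta$-correct, and*
$$\mathbb E_w[\tau]\le\mathrm{poly}(\alpha/\eta)\cdot\Big[S_\beta(w)+\frac{d}{\mathrm{OPT}(w)+\epsilon}\log\frac1\delta+m\Big(1+\frac d\epsilon\Big)\Lambda_0^3\Big].$$

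## 5 Necessity of the squared ratio

We rule out even a very weak form of instance optimality. Call a learner *$\beta$-competitive* if there is a constant $c>0$ such that, for $\epsilon=1$ and all instances and confidence levels,
$$\mathbb E_w[\tau]\le m^{1-c}\big(S_\beta(w)+d\,\ell\big)+\mathrm{poly}(m).$$
For fixed $\beta$ and $\eta$, and at most polylogarithmic $\alpha$, the learners of Corollary 1 and Theorem 3 are $\beta$-competitive.

A *black-box* learner accesses $\mathcal X$ only through the oracle. It must be correct for every family and every $\alpha$-oracle.

**Theorem 4.** *Fix $\alpha>1$ and $\beta,\gamma\ge1$.*

*(a) For maximization with $\gamma<\alpha^2\beta$, there are arbitrarily large instances with $d=O(1)$ and $\epsilon=1$ such that, for all $\delta\le1/m$, we have $S_\beta(w)=O(\ell)$ while every $\gamma$-correct black-box learner needs $\Omega(m\ell)$ pulls. This holds however many oracle calls it makes.*

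*(b) For minimization with $\gamma<\alpha^2\beta$, no efficient $\gamma$-correct black-box learner is $\beta$-competitive.*

*(c) For minimization with any $\gamma$, and $\ell$ any fixed positive power of $m$, every efficient $\gamma$-correct black-box learner needs $\Omega(d\ell/\epsilon)$ pulls on some instances with $S_1(w)=0$ and $d/\epsilon=\Theta(m)$.*

We also consider three explicitly given problems.

- In *best-formula Max-E3SAT*, the input is a list of E3-CNF formulas and the arms are their clauses. A solution is the set of clauses of one formula that are satisfied by some assignment. There is an $8/7$-oracle [17].
- In *$p$-set packing*, the arms are nonempty sets of size at most $p$, and a solution is a collection of disjoint sets. Greedy is a $p$-oracle.
- In *set cover*, the arms are subsets of a universe $U$ with $|U|\le m$, and a solution is a cover by at most $|U|$ sets. Greedy is a $(1+\log|U|)$-oracle [18].

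Different arms may represent the same set.

**Theorem 5.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\gamma$-correct learner running in expected polynomial time is $\beta$-competitive in any of the following cases, where $c_0>0$ is an absolute constant:*

*(a) best-formula Max-E3SAT, with $\beta\ge1$ and $\gamma<(8/7)^2\beta$;*

*(b) $p$-set packing for large constant $p$, with $\beta=2$ and $\gamma=c_0p^2$;*

*(c) set cover on large universes, with $\beta=2$ and $\gamma=c_0\log^2|U|$.*

*Proof sketch.* We combine two gap instances. The first contains a good solution that is hard to find. The second contains none, but this is hard to verify. An unbounded learner knows both facts and stops early. An efficient learner that stops early with a ratio below the threshold would distinguish this pair from the pair with the roles exchanged. Appendix E proves both theorems. ∎

## 6 Conclusions

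Any approximation algorithm for nonnegative weights can be used for instance-optimal pure exploration, with an extra evaluation term in the case of minimization. The cost is exactly a squaring of its ratio.

We have not settled the boundary case $\gamma=\alpha^2\beta$, and we have not optimized the dependence on $\eta$ or the lower-order terms. Our instance optimality is for Bernoulli arms. Variance-dependent bounds and the fixed budget setting remain open.

# Appendix

## A Basic lemmas

**Lemma 1 (Chernoff bound).** *Let $X$ be a sum of independent Bernoulli or Poisson variables with coefficients in $[0,1]$, and let $\mu=\mathbb EX$. For $\kappa\in(0,1]$ and $t>0$, each of the events $X>(1+\kappa)\mu+t/\kappa$ and $X<(1-\kappa)\mu-t/\kappa$ has probability at most $\mathrm e^{-t}$.*

*Proof.* Use $\mathbb E\,\mathrm e^{\pm\kappa X}\le\exp(\mu(\pm\kappa+\kappa^2))$ and Markov's inequality. ∎

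Let $\mathrm{kl}$ be the Bernoulli divergence and $\tau_e$ the number of pulls of arm $e$. We use the convention $0\cdot\infty=0$.

**Lemma 2 (Change of measure).** *Suppose an event determined by a stopped run has probability $\pi$ under $w$ and at most $\delta$ under $u$. Then*
$$\sum_e\mathbb E_w[\tau_e]\,\mathrm{kl}(w_e,u_e)\ge\pi\log\frac{\pi}{\mathrm e\delta}\ge\pi\ell-1.$$

*Proof.* By the chain rule and data processing, the left side is at least $\mathrm{kl}(\pi,\pi')$, where $\pi'\le\delta$ is the probability under $u$; see [10, Lemma 1]. Now use $(1-\pi)\log(1-\pi)\ge-\pi$ and $\pi\log\pi-\pi\ge-1$. ∎

For scalars we will use
$$\mathrm{kl}(w,\mathrm e^{-\lambda}w)\le\lambda w\qquad(\lambda\ge0), \tag{6}$$
which holds because the second term of the divergence is nonpositive.

**Lemma 3.** *For $y,a\ge0$, let $b=b(y,a)=\inf_{\lambda\ge0}(\mathrm e^{-\lambda}y+a\lambda)$. Then $b\le y$, and $\phi(b+3\kappa y,a/\kappa)\ge b$ for $\kappa\in(0,1]$.*

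*Proof.* Taking $\lambda=0$ gives $b\le y$. If $a=0$, then $b=0$. Otherwise put $x=b/a$. If $y\le a$, then $x=y/a\le1$. If $y>a$, then $\mathrm e^x=\mathrm ey/a$. In both cases $a(\mathrm e^x-1-x)\le3y$. Comparing power series,
$$(a/\kappa)(\mathrm e^{\kappa x}-1)\le ax+\kappa a(\mathrm e^x-1-x)\le b+3\kappa y,$$
which rearranges to the claim. ∎

## B Proof of Theorem 1

Put $\kappa=\eta/18$ and $s=(1-\kappa)/\beta$. Fix a $\beta$-correct learner with $\mathbb E_w\tau<\infty$ and output $Y$. Define
$$y=\mathbb E_w[Y],\qquad N_e=\frac{2\,\mathbb E_w[\tau_e]}{\kappa\ell},\qquad D(u)=\sum_eN_e\,\mathrm{kl}(w_e,u_e).$$

### B.1 A separable inequality

Suppose $Y$ is wrong for $u$ with probability at least $\kappa$ under $w$. Since $\kappa/\mathrm e>\sqrt\delta$, Lemma 2 gives $D(u)>1$. Averaging over $Y$ therefore yields
$$f_z(u):=\langle u,sz-y\rangle-\epsilon\le0\qquad\text{for all }z\in\mathcal X\text{ and all }u\text{ with }D(u)\le1.$$

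Let $u^0$ minimize $\langle u,y\rangle+\epsilon$ subject to $D(u)\le1/2$, and call the minimum $\theta_0$. Then $f_z(u^0)\ge-\theta_0$.

If $1<D(u)<\infty$, put $t=1/(2D(u))$. Convexity gives $D((1-t)u^0+tu)\le1$. Since $f_z$ is affine, $-\theta_0+tf_z(u)\le0$. Hence $f_z(u)\le2\theta_0D(u)$ for every $u\in[0,1]^m$. The definition of $\theta_0$ also gives $\langle u,y\rangle+\epsilon+2\theta_0D(u)\ge\theta_0$ for every $u$.

Put $\nu=2\theta_0N$, and define the nondecreasing functions
$$\psi_e(t)=\sup_{u\in[0,1]}\big[u(t-y_e)-\nu_e\,\mathrm{kl}(w_e,u)\big].$$
The two inequalities become
$$\sum_e\psi_e(sz_e)\le\epsilon\quad\forall z\in\mathcal X,\qquad\epsilon-\sum_e\psi_e(0)\ge\theta_0. \tag{7}$$

### B.2 Constructing the certificate

Fix an arm and drop its index. Let $q=s$ if $\nu\ge\kappa^2s$, and let $q=0$ otherwise. With $b=b(y,\nu+q)$, set
$$h=y-b,\qquad r=b+3\kappa y,\qquad n=(\nu+q)/\kappa,\qquad g=\big((1-5\kappa)s-q-h\big)_+.$$
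Then $\phi(r,n)\ge b$ by Lemma 3, and $q+n\le3\nu/\kappa^3$. We claim that
$$-wb\le\psi(0)\qquad\text{and}\qquad wq+g-wb\le\psi(s). \tag{8}$$

For $0\le t\le q$, take $u=\mathrm e^{-\lambda}w$. Using (6) and $\mathrm e^{-\lambda}t\ge t-\lambda q$, and optimizing over $\lambda$, we get $\psi(t)\ge w(t-b)$. This proves the first inequality. Since $q\le s$, it also proves the second when $g=0$.

Suppose $g>0$. Then $q=0$, $y-b<s$ and $\nu\log(1/\kappa)\le\kappa s$. Taking $\lambda=\log(1/\kappa)$ shows $b\le\kappa(y+s)$, so $y\le2s$ and $b\le3\kappa s$. The point $u=1-\kappa+\kappa w$ has $\mathrm{kl}(w,u)\le\log(1/\kappa)$. Therefore
$$\psi(s)\ge(1-2\kappa)s-y\ge(1-5\kappa)s-h=g,$$
which completes the proof of (8).

Return to vectors and put $\theta=\langle w,\phi(r,n)\rangle+\epsilon$. By (7) and (8), $\mathrm{OPT}(w\circ q+g)\le\theta$ and $\theta\ge\theta_0$. Moreover, $r+h=(1+3\kappa)y$.

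Divide all five vectors by $1+3\kappa$, and replace $\theta$ by $\epsilon+(\theta-\epsilon)/(1+3\kappa)$. Conditions (C2)–(C4) now hold, and the price has not increased. Condition (C1) holds with right side
$$\frac{(1-5\kappa)(1-\kappa)}{(1+3\kappa)\beta}\ge\frac{1-9\kappa}\beta\ge\frac1{(1+\eta)\beta}.$$
The price is at most $3\|\nu\|_1/(\kappa^3\theta_0)=12\,\mathbb E_w[\tau]/(\kappa^4\ell)$. ∎

## C Analysis of CERT-FC

In every phase, $\Lambda\ge1+\log d$ and $\mathrm e^{-\Lambda}\le\mathrm e^{-j}/(10m)$. By (3), we also have $\lambda_e\le\log(1+m\ell/\epsilon)\le\Lambda$ on $\mathcal K$.

### C.1 Accuracy of the pilot

**Lemma 4.** *(i) Every solution $z$ has $\sum_{e\in z}1/d_e\le\alpha(1+\log d)$. (ii) If every solution has at most $t$ arms outside a set $R$, then at most $2|R|$ arms have $d_e>2t$.*

*Proof.* Order the arms of $z$ by removal time. When the $i$-th from last is removed, $|z\cap W|\ge i$, so its rank is at least $i/\alpha$. This gives (i). For (ii), the removed batches are disjoint, and a batch of size above $2t$ has at least half its arms in $R$. ∎

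Call the pilot *good* if $|\hat w_e-w_e|\le\kappa w_e+\zeta_e$ for all $e$. By Lemma 1, this fails with probability at most $2m\,\mathrm e^{-\Lambda}$. A good pilot satisfies
$$(1-2\kappa)w-2\zeta\le w^-\le w\le w^+\le(1+3\kappa)w+3\zeta. \tag{9}$$

A *target* is a point of $\mathcal K$ that satisfies (C2) and
$$\mathrm{OPT}(w^+\circ q+g)\le(1+9\kappa)\theta,\qquad\langle w^-,\phi(r,n)\rangle+\epsilon\ge(1-9\kappa)\theta.$$

**Lemma 5.** *If $B>H_\beta(w)$ and the pilot is good, then a target exists.*

*Proof.* Take a certificate of price at most $B$. Truncate $q$ and $g$ at $1$, and add $B\theta/m$ to each $n_e$. The result is a certificate that lies in $\mathcal K$.

We first show that $\theta\ge\theta_-$. The set $R=\{e:q_e+h_e\ge1/(2\beta)\}$ has at most $2\beta(B\theta+d)$ arms. Outside $R$ we have $g_e>1/(2\beta)$, so by (C3) every solution has at most $2\beta\theta$ arms outside $R$. Lemma 4(ii) bounds the left side of (2) by
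$$4\alpha\beta m+4\beta(B\theta+d)\min\{B,\alpha d/\theta\}\le4\alpha\beta(m+2dB).$$
Thus $\theta\ge\theta_-$, and
$$\zeta_e\le\frac\kappa\Lambda\Big(\frac1B+\frac\theta{\alpha d_e}\Big).$$

Now $\|q\|_1\le B\theta$ and $q_e\le1$, so Lemma 4(i) gives $\sum_{e\in z}\zeta_eq_e\le2\kappa\theta$ for every solution $z$. Similarly, $\phi(r_e,n_e)\le\min\{\Lambda n_e,y_e\}$ for the lottery $y$ in (C2), which gives $\langle\zeta,\phi(r,n)\rangle\le3\kappa\theta$. Combine these bounds with (9), (C3) and (C4). ∎

### C.2 The design step

**Lemma 6.** *There is a procedure, polynomial in $m,\alpha,B,\Lambda$ and $1/(\kappa\epsilon)$, that either fails or returns a point of $\mathcal K$ and a lottery satisfying (D1)–(D3). It does not fail if a target exists.*

*Proof.* Put $\xi=\kappa\epsilon/(2\sqrt m)$. Given a point of $\mathcal K$, we either verify (D1)–(D3) or find a *cut*. A cut is a convex function that is at least $\xi$ at the given point and at most $0$ at every target.

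*Checking (D1).* Start from $c_0=0$, and set
$$z_{t+1}=\mathcal O(c_t),\qquad c_t=\Big(\sum_{i\le t}(r+h-\alpha z_i)\Big)_+.$$
If $\langle c_t,r+h-\alpha z_{t+1}\rangle>\xi\|c_t\|_2$, the left side divided by $\|c_t\|_2$, as a function of $(r,h)$ with $c_t$ and $z_{t+1}$ fixed, is a cut. Indeed, every target has $\langle c_t,r+h\rangle\le\mathrm{OPT}(c_t)\le\alpha\langle c_t,z_{t+1}\rangle$.

Otherwise $\|c_{t+1}\|_2^2\le(\|c_t\|_2+\xi)^2+4\alpha^2m$. By induction, $\|c_t\|_2\le\xi t+2\alpha\sqrt{mt}$. After $t=\lceil4\alpha^2m/\xi^2\rceil$ steps, the uniform lottery $y$ on $z_1,\dots,z_t$ has $\|(r+h-\alpha y)_+\|_2\le2\xi$. This implies (D1).

*Checking (D2).* Let $z=\mathcal O(w^+\circ q+g)$. If its value is at most $(1+10\kappa)\theta$, then (D2) holds. Otherwise $\langle w^+\circ q+g,z\rangle-(1+9\kappa)\theta$ is a cut, because $\kappa\theta\ge\xi$.

*Checking (D3).* If it fails, then $(1-9\kappa)\theta-\langle w^-,\phi(r,n)\rangle-\epsilon$ is a cut.

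On $\mathcal K$ we have $0\le\partial_r\phi\le1$ and $0\le\partial_n\phi\le\Lambda$. Hence every cut $f$ has gradient norm at most $G=3\Lambda\sqrt m$. Starting anywhere in $\mathcal K$, respond to each cut by moving by $-\xi G^{-2}\nabla f$ and projecting onto $\mathcal K$. The projection is a convex quadratic program.

Each move reduces the squared distance to every target by at least $\xi^2/G^2$. The diameter of $\mathcal K$ is $O(m(1+B))$. We can therefore declare failure after $O(m^2(1+B)^2G^2/\xi^2)$ moves. ∎

### C.3 Approximation guarantee

**Lemma 7.** *With probability at least $1-\delta$, CERT-FC returns no lottery that fails to be $(1+\eta)\alpha^2\beta$-approximate.*

*Proof.* Fix a phase and condition on everything before its verification step. We do not assume a good pilot. Let $z^*$ be optimal for $w$, and consider the inequalities
$$\sum_{e\in z^*}A_e\ge(1-\kappa)\frac L\theta\langle w\circ q,z^*\rangle-\kappa L,\qquad\sum_e\lambda_eA'_e\le\frac L\theta\langle w,r\rangle+\kappa L. \tag{10}$$
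Each fails with probability at most $\mathrm e^{-\kappa^2L}\le\delta\,\mathrm e^{-\Lambda}$. For the first, use Lemma 1. For the second, use Markov's inequality and the Poisson identity
$$\mathbb E\exp\Big(\sum_e\lambda_eA'_e\Big)=\exp\big(L\langle w,r\rangle/\theta\big).$$
Summed over all phases, the failure probabilities are at most $\delta$.

Suppose (10) holds and both tests pass. By (T1),
$$(1-\kappa)\langle w\circ q,z^*\rangle\le(1+\kappa)\langle w^+\circ q,z^*\rangle+2\kappa\theta.$$
With (D2), this gives $\langle w\circ q+g,z^*\rangle\le(1+15\kappa)\alpha\theta$. By (T2) and (D3), $\langle w,r\rangle+\epsilon\ge(1-13\kappa)\theta$. Using (C1) and then (D1),
$$\begin{aligned}\frac{\mathrm{OPT}(w)}\beta&\le\langle w\circ q+g,z^*\rangle+\langle w,h\rangle\\&\le\frac{1+15\kappa}{1-13\kappa}\,\alpha\big(\langle w,r+h\rangle+\epsilon\big)\\&\le\frac{(1+15\kappa)(1+\kappa)}{1-13\kappa}\,\alpha^2\big(\langle w,y\rangle+\epsilon\big).\end{aligned}$$
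The last fraction is at most $1+100\kappa=1+\eta$. ∎

### C.4 Sample complexity analysis and proof of Theorem 2

Write $H=H_\beta(w)$, and let $j_0$ be the first phase with $B>H$. In that phase $B\le2H+2/\ell$. The bound $H\le m/\epsilon+d^2/\epsilon^2$ gives $j_0=O(\Lambda_0)$.

Consider a phase $j\ge j_0$ with a good pilot. The design step succeeds by Lemmas 5 and 6. Since $w^-\le w\le w^+$, Lemma 1 shows that (T1) fails with probability at most $m\,\mathrm e^{-\kappa^2L/d}$. Applied with coefficients $\lambda_e/\Lambda$, it shows that (T2) fails with probability at most $\mathrm e^{-\kappa^2L/\Lambda}$. Including the pilot, the phase fails to stop with probability at most $4m\,\mathrm e^{-\Lambda}\le\mathrm e^{-j}$, whatever happened earlier.

By (2) and (3), the expected number of pulls in a phase is at most
$$m+4\kappa^{-2}\alpha\beta\Lambda^2(m+2dB)+2BL.$$
This bound and the bound on the running time grow by at most a constant factor per phase. Phase $j>j_0$ is reached with probability at most $\prod_{i=j_0}^{j-1}\mathrm e^{-i}$. So the algorithm stops almost surely, and the phases after $j_0$ change the expected totals by only a constant factor.

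Summing over $j\le j_0$ gives the stated bounds, and Lemma 7 gives correctness. ∎

## D Analysis of CERT-MIN

### D.1 A certificate from any learner

Put $v=\max\{\mathrm{OPT}(w),\beta\epsilon\}$ and $\theta^*=v/\beta$. Fix a $\beta$-correct learner with output $Y$, and let $y=\mathbb E_w[Y]$. Define $D$ as in Appendix B, now with
$$N_e=\frac{8\,\mathbb E_w[\tau_e]}\ell+\frac{2y_e}{\kappa^2v}.$$

Let $D(u)\le1$, and put $\Delta=((1-\kappa)w-u)_+$. The variational inequality $\mathrm{kl}(w_e,u_e)\ge\lambda w_e-u_e(\mathrm e^\lambda-1)$, at $\lambda=\log(1+\kappa)$, gives $\mathrm{kl}(w_e,u_e)\ge\kappa\Delta_e$. Hence $\langle\Delta,y\rangle\le\kappa v/2$. By Markov's inequality, $\langle\Delta,Y\rangle\le\kappa v$ with probability at least $1/2$ under $w$.

By Lemma 2, $Y$ is wrong for $u$ with probability at most $1/8+1/\ell<1/2$ under $w$. So some outcome $Y$ satisfies
$$\beta(\mathrm{OPT}(u)+\epsilon)\ge\langle u,Y\rangle\ge(1-\kappa)\mathrm{OPT}(w)-\kappa v.$$
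It follows that $\mathrm{OPT}(u)+\epsilon\ge(1-2\kappa)\theta^*$ when $v=\mathrm{OPT}(w)$. The same bound is trivial when $v=\beta\epsilon$. Therefore, for all $u$ and all $z\in\mathcal X$,
$$\langle u,z\rangle+\epsilon+\theta^*D(u)\ge(1-2\kappa)\theta^*.$$
Take $u_e=\mathrm e^{-t_e}w_e$ on $z$ and $u_e=w_e$ elsewhere. Optimizing over $t_e\ge0$ with (6) gives
$$\sum_{e\in z}w_e\,b(1,\theta^*N_e)+\epsilon\ge(1-2\kappa)\theta^*.$$

Set $n_e^*=\min\{\theta^*N_e,1\}/\kappa$. Then $\phi(1,n_e^*)\ge b(1,\theta^*N_e)/(1+3\kappa)$. If $\theta^*N_e\le1$, this follows from Lemma 3 and concavity. Otherwise it follows from $\phi(1,1/\kappa)\ge1/(1+\kappa)$. We conclude that
$$\mathrm{OPT}(w\circ\phi(\mathbf 1,n^*))+\epsilon\ge(1-5\kappa)\theta^*. \tag{11}$$
The quantity $B^*=\|n^*\|_1/\theta^*+d/v$ satisfies
$$B^*=O\Big(\frac{\mathbb E_w\tau}{\kappa\ell}+\frac d{\kappa^3v}\Big)\qquad\text{and}\qquad B^*\le\frac{2m}{\kappa\epsilon}. \tag{12}$$

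### D.2 Proof of Theorem 3

*Design.* A target is now a point of the design polytope with $\mathrm{OPT}(w^-\circ\phi(\mathbf 1,n))+\epsilon\ge(1-9\kappa)\theta$.

Suppose $B\ge B^*$ and the pilot is good. By (9), $\langle w^+,x\rangle\le(1+6\kappa)\alpha v$. Also $\|q\|_1\le\theta^*d/v$. With (9) and (11), these bounds show that $(n^*+(B\theta^*/m)\mathbf 1,\theta^*)$ is a target.

At a point $(n,\theta)$, compute $z=\mathcal O(w^-\circ\phi(\mathbf 1,n))$. If its value plus $\epsilon$ is at least $(1-10\kappa)\theta$, then (4) holds. Otherwise $(1-9\kappa)\theta-\langle w^-\circ\phi(\mathbf 1,n),z\rangle-\epsilon$ is a cut. The projection method of Lemma 6 thus succeeds whenever a target exists.

*Correctness.* Let $z^*$ be optimal. Apply the first inequality of (10) to $x$, and the second with $r$ restricted to $z^*$. As before, both hold in all phases with probability at least $1-\delta$. Then (T1) gives $\langle w,q\rangle\le(1+15\kappa)\theta$. Summing (5) over $z^*$ and using (4),
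$$\mathrm{OPT}(w)+\epsilon\ge(1-\kappa)(1-10\kappa)\theta/\alpha-2\kappa\theta\ge(1-13\alpha\kappa)\theta/\alpha.$$
Since $x=\alpha\beta q$, the ratio is at most $\alpha^2\beta(1+15\kappa)/(1-13\alpha\kappa)\le(1+\eta)\alpha^2\beta$.

*Cost.* Under a good pilot, (5) fails for a given arm with probability at most $\mathrm e^{-\kappa^2L/(d\Lambda)}\le\mathrm e^{-\Lambda}$. So each phase with $B\ge B^*$ stops with probability at least $1-\mathrm e^{-j}$. A phase uses at most $m\lceil\Lambda d/(\kappa^2\epsilon)\rceil+2BL$ pulls in expectation.

Sum as in Appendix C.4, using the first bound in (12) for $B^*\ell$ and the second for $B^*d$. Finally, use $v\ge(\mathrm{OPT}(w)+\epsilon)/2$ and take the infimum over the comparison learner. ∎

## E Analysis of the threshold

### E.1 Basic lemmas

**Lemma 8.** *Let $\ell\ge20$. Let $u^1,\dots,u^K$ differ from $w$ on pairwise disjoint blocks of arms, with $\mathrm{kl}(w_e,u^i_e)\le\chi$ for all $e$ and $i$. Suppose every possible output of a $\gamma$-correct learner is wrong for at least $K/2$ of the $u^i$. Then $\Pr_w[\tau\le K\ell/(20\chi)]\le1/5$.*

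*Proof.* Truncate the run at $t=K\ell/(20\chi)$ pulls. Let $\pi_i$ be the probability under $w$ that it has stopped with an answer wrong for $u^i$. Summing Lemma 2 over the blocks gives $\ell\sum_i\pi_i\le\chi t+K$. On the other hand, $\sum_i\pi_i\ge(K/2)\Pr_w[\tau\le t]$. ∎

We will use that, for $K\ge2d$, every lottery has total mass at most $1$ on each of at least half the blocks.

**Lemma 9.** *Let $\epsilon\ge1$, $\delta\le1/m$ and $\xi\in(0,1]$. Suppose a solution $x$ is $\beta$-approximate for every $u$ that is within $\xi$ of $w$ on each arm of a nonempty set $R$. Then $S_\beta(w)=O(|R|\,\xi^{-2}\ell)$.*

*Proof.* Pull each arm of $R$ exactly $\lceil C\xi^{-2}\ell\rceil$ times, for a large constant $C$. Return $x$ if all the empirical means are within $\xi/2$ of $w$. Otherwise, use $O(m^3\ell)$ pulls to estimate every mean within $1/(2d)$ with error probability $\delta/2$, and optimize exhaustively.

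By Hoeffding's inequality, $x$ is wrongly returned with probability at most $\delta/2$. Under $w$, the second stage is reached with probability at most $m^{-3}$. ∎

### E.2 Proof of Theorem 4

In (a) and (b), $\epsilon=1$, $\kappa$ is a small constant with $(1-\kappa)\alpha>1$, and $k$ is a large constant.

**(a)** Put $k_1=\lfloor\alpha k\rfloor$, $k'=\lfloor(1-\kappa)\beta k_1\rfloor\ge k$ and $d=k_2=\lfloor\alpha k'\rfloor$. The arms form a set $P$ of size $k_1$ and $K$ blocks of size $k_2$. Let $w=\mathbf 1_P$.

Let $\mathcal X_0$ consist of the $k$-subsets of $P$ and the $k'$-subsets of each block. Obtain $\mathcal X_1$ by adding $P$ itself. Obtain $\mathcal X_2$ by instead adding every whole block. An exact oracle for $\mathcal X_0$ is an $\alpha$-oracle for both larger families, so a black-box learner behaves identically on them.

For $\mathcal X_1$, every solution other than $P$ has value at most $k'$. Lemma 9 with $x=R=P$ and $\xi=\kappa$ gives $S_\beta(w)=O(\ell)$.

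For $\mathcal X_2$, let $u^i$ raise block $i$ to $1-\kappa$, so that $\mathrm{OPT}(u^i)\ge(1-\kappa)k_2$. Every lottery has value at most $k+1$ for at least half the indices $i$. As $k$ grows, $(1-\kappa)k_2/(k+2)$ tends to $(1-\kappa)^2\alpha^2\beta$, which exceeds $\gamma$ for small $\kappa$. Lemma 8 with $\chi=\log(1/\kappa)$ gives $\mathbb E_w\tau=\Omega(m\ell)$. The same bound therefore holds on $\mathcal X_1$.

**Hiding solutions.** In (b) and (c) we add random solutions to a family $\mathcal X_0$. The oracle for the larger family gives the optimal answer for $\mathcal X_0$ whenever that answer is $\alpha$-approximate. Otherwise it gives a true optimum, and we call the query *revealing*.

The queries of a run on $(\mathcal X_0,w)$ are independent of the added solutions. When $\ell$ is a fixed power of $m$, their expected number is at most $m^C$ for some constant $C$. Suppose each fixed query is revealing with probability $o(m^{-C})$. Then the added solutions can be fixed so that the runs on the two families coincide with probability $1-o(1)$.

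**(b)** Suppose the learner is $\beta$-competitive with constant $c\le1$. Take $\ell$ to be a power of $m$ that dominates the additive $\mathrm{poly}(m)$ term. Choose a large constant $j$, and then $k\gg j$. Put
$$k_1=\lceil k/\alpha\rceil+j,\qquad k'=\lceil k_1/((1-\kappa)\beta)\rceil\le k,\qquad k_2=\lceil k'/\alpha\rceil+j\le k'.$$
The arms form $K$ blocks of size $k$ and two sets $P,Q$ of size $M=\lceil K^{c/2}\rceil$. Let $w=\mathbf 1$ and $d=2k$. Define three families.

- $\mathcal X_0$ contains the $k$-subsets of $P$, and all unions of a $k'$-subset of $Q$ with one block.
- $\mathcal X_1$ adds a random $k_1$-subset $Z\subseteq P$.
- $\mathcal X_2$ instead picks a random $k_2$-subset $Z'\subseteq Q$ and adds its union with each block.

Fix a query. If $Z$ contains at most $j$ of the $k$ lightest arms of $P$, then its weight is at least $1/\alpha$ times their total weight. The same holds for $Z'$ and the $k'$ lightest arms of $Q$. So the query is revealing with probability at most $(k^2/M)^{j+1}$. For large $j$, the runs on the three families coincide with probability $1-o(1)$.

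For $\mathcal X_1$, apply Lemma 9 with $x=Z$, $R=P\cup Q$ and $\xi=\kappa$. It applies because every other solution then costs at least $(1-\kappa)k'\ge k_1/\beta$. Thus $S_\beta(w)=O(M\ell)$, and competitiveness gives $\mathbb E_w\tau=o(m\ell)$.

For $\mathcal X_2$, let $u^i$ lower block $i$ to $1/k$, so that $\mathrm{OPT}(u^i)\le k_2+1$. A solution avoiding block $i$ costs at least $k$. Hence every lottery costs at least $(1-2/K)k$ for at least half the indices $i$. This exceeds $\gamma(k_2+2)$, because $k/k_2$ tends to $(1-\kappa)\alpha^2\beta>\gamma$. By Lemma 8, $\tau=\Omega(m\ell)$ with probability at least $4/5$. This contradicts the coincidence of the runs.

**(c)** Let $\mathcal X_0$ consist of all sets of $d=m-j$ arms, for a large constant $j$. Take $\epsilon=j$ and $w=0$. Every solution is $1$-approximate for every mean vector, so $S_1(w)=0$.

Put $k=\lceil4\gamma j\rceil$ and $k'=\lceil k\alpha/(\alpha-1)\rceil$. Partition the arms at random into $K=m/k$ blocks of size $k$, and add the complement of each block to the family.

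Fix a query. Let $T$ be its total weight outside the $j$ heaviest arms, which is the optimum over $\mathcal X_0$. With probability $1-O(m^{-j})$, each block contains at most $j$ of the $j+k'$ heaviest arms. All other arms weigh at most $T/k'$ each. In that case each added solution weighs at least $T-kT/k'\ge T/\alpha$, so the query is not revealing.

In the enlarged family, let $u^i$ raise block $i$ to $1/2$, so that $\mathrm{OPT}(u^i)=0$. A lottery omits at most $k$ arms in expectation. For $K\ge2k$, it therefore costs at least $(k-1)/2>\gamma\epsilon$ for at least half the indices $i$. Lemma 8 and the coincidence of the runs give $\mathbb E_w\tau=\Omega(m\ell/k)=\Omega(d\ell/\epsilon)$ on $\mathcal X_0$. ∎

### E.3 Proof of Theorem 5

We use three known polynomial-time reductions. Each maps a formula padded to size $N$ to an unweighted instance and an integer $k$.

| Problem | If satisfiable | If unsatisfiable | Gap $\rho$ |
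|---|---|---|---|
| Max-E3SAT [19] | all $k$ clauses can be satisfied | at most $k/\rho$ can | any constant below $8/7$ |
| $p$-set packing [20, Theorems 3.1, 4.2, 4.3] | some packing has at least $k$ sets | all have at most $k/\rho$ | $\Omega(p)$ |
| Set cover [21] | some cover has at most $k$ sets | all have more than $\rho k$ | $\Theta(\log N)$ |

The second reduction is randomized and succeeds with probability at least $0.97$.

Given formulas $\varphi_0$ and $\varphi_1$, let $I_0$ and $I_1$ be their images. By taking disjoint copies, we may assume they share the same $k\ge N$. We will build an instance with $\epsilon=1$, $d\le\mathrm{poly}(N)$ and $K\le m\le K\cdot\mathrm{poly}(N)$, which has two properties.

1. If only $\varphi_0$ is satisfiable, Lemma 9 applies with $|R|$ and $1/\xi$ at most $\mathrm{poly}(N)$.
2. If only $\varphi_1$ is satisfiable, Lemma 8 applies with $\chi\le\mathrm{poly}(N)$.

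These properties suffice. Choose $K$, and then $\ell$, to be sufficiently large polynomials in $N$, and put $t=K\ell/(20\chi)$. Simulate the learner on $w$ for at most $t$ pulls and at most $20$ times its expected time bound.

In case 1, competitiveness gives $\mathbb E_w\tau\le t/20$, so the learner stops with probability at least $0.9$. In case 2, it stops with probability at most $0.2$. Repeating the construction and the simulation, we can select the satisfiable formula with high probability whenever exactly one is satisfiable.

Apply this to the two restrictions of a formula, one variable at a time, and check the final assignment. This decides SAT in BPP. It remains to give the constructions.

**(a) Max-E3SAT.** The list consists of $I_0$ and $K$ copies of $I_1$, which are the blocks. For a small constant $\kappa$, let $w$ equal $\mu=(1+\kappa)/(\rho\beta)<1$ on $I_0$ and $0$ elsewhere.

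In case 1, let $x=R$ be all the clauses of $I_0$, and let $\xi=\kappa/(\rho\beta)$. Then $\langle u,x\rangle\ge k/(\rho\beta)$. Every other solution is a subset of $x$ or has value at most $k/\rho$.

In case 2, let $u^i$ raise block $i$ to $1-\kappa$, so that $\mathrm{OPT}(u^i)\ge(1-\kappa)k$. Every lottery has value at most $\mu k/\rho+1$ for at least half the indices. The resulting ratio tends to $\rho^2\beta(1-\kappa)/(1+\kappa)$, which exceeds $\gamma$ for suitable $\rho$ and $\kappa$.

**(b) Set packing.** Place $I_0$ and $I_1$ on disjoint ground sets. Repeat each set of $I_1$ exactly $K$ times, with the $i$-th repetitions forming block $i$. Let $w$ equal $\mu=2/\rho$ on $I_0$ and $0$ elsewhere.

In case 1, let $x$ be a maximum packing of $I_0$, of size $k_0\ge k$. Let $R$ be the arms of $I_0$, and let $\xi=\mu/10$. Then
$$\mathrm{OPT}(u)\le1.1\mu k_0+k/\rho\le1.6\mu k_0\le2\langle u,x\rangle.$$

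In case 2, let $u^i$ raise block $i$ to $1/2$, so that $\mathrm{OPT}(u^i)\ge k/2$. Every lottery has value at most $\mu k/\rho+1$ for at least half the indices. For large $N$, the ratio is at least $\rho^2/12$.

**(c) Set cover.** Place $I_0$ and $I_1$ on disjoint universes with union $U$. Repeat each set of $I_0$ exactly $K$ times, forming the blocks. Let $w$ equal $1/2$ on the blocks and $\mu=2/\rho$ on $I_1$.

In case 1, let $x$ be the union of minimum covers of $I_0$ and $I_1$, the latter of size $k_1>\rho k$. Let $R$ be the arms of $I_1$, and let $\xi=\mu/10$. Then
$$\langle u,x\rangle\le k+1.1\mu k_1\le1.6\mu k_1\le2\,\mathrm{OPT}(u).$$

In case 2, let $u^i$ lower block $i$ to $1/|U|$. Then $\mathrm{OPT}(u^i)\le1+\mu k$, and we may take $\chi=\log|U|$. Every lottery has total mass above $\rho k$ on the blocks, and at most one block carries more than half of it. Its cost is therefore at least $\rho k/4$ for all but one index. For large $N$, the ratio is at least $\rho^2/24=\Omega(\log^2|U|)$. ∎
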